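\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Heterogeneous Distributed Average Tracking:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits distributed average tracking for a team that mixes single-integrator, double-integrator and Euler-Lagrange agents. Rahili and Ren state two convergence theorems for this problem. We show that both are false as printed, for every choice of gains. We therefore correct the control laws, and give short elementary proofs of the claimed conclusion. The first corrected algorithm keeps the original assumptions on the agents, the graph and the reference inputs, and neighbors interact only through relative positions. It contains a gain that grows with time; under these assumptions, no algorithm can always keep the controls bounded. The second algorithm uses communication and needs no bound on the reference inputs, even when Euler-Lagrange agents are present.
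\end{abstract}

\section{Introduction}

In distributed average tracking, every agent of a network holds a time-varying reference input and must follow the average of all the inputs while interacting only with its neighbors. The problem arises in distributed estimation, optimization and formation control \cite{Kia}.

Linear estimators follow slowly varying inputs up to a bounded error \cite{Freeman}. A signum term on each edge gives exact tracking of inputs with bounded derivatives \cite{ChenCaoRen}, and such estimators can be made independent of their initialization \cite{George}. For physical agents, double integrators are treated in \cite{ChenAcc} and Euler-Lagrange systems in \cite{ChenEL}. Heterogeneous second-order agents that communicate filter states are considered in \cite{Ghapani}.

Rahili and Ren \cite{RR} allow single-integrator, double-integrator and Euler-Lagrange agents in one team. Their main result, Theorem 3.3, asserts that a law coupled only through relative positions achieves asymptotic tracking when the graph is connected and the reference inputs and velocities are bounded. Their Theorem 3.5 asserts the same for an estimator based law. The proof of the main result uses generalized gradients, a nonsmooth LaSalle-Yoshizawa theorem, a nonsmooth mean value theorem and input-to-state stability.

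However, both proofs treat the signum of a vanishing quantity as if it vanished too. A related difficulty in consensus protocols was found by Wei et al.\ \cite[Example 5]{Wei}. Here the gap cannot be closed: Section \ref{sec:counter} gives admissible reference inputs for which no solution of either closed loop tracks the average. \emph{Thus the two theorems have no proof as printed, and we do not claim one.} What we prove is their conclusion, under the same assumptions on the agents, the graph and the inputs, for corrected control laws with their own gain conditions.

Theorem \ref{thm:main} replaces the main theorem of \cite{RR}. The signum is moved onto the edges, which makes averaging an identity. Its effect reaches each agent through an increasingly fast lag, so that no discontinuous signal has to be differentiated. The three kinds of dynamics then enter the network analysis only through an error that tends to zero, and one quadratic estimate finishes the proof. None of the four tools listed above is needed, nor Barbalat's lemma, nor the spectrum of the Laplacian. Theorem \ref{thm:est} replaces the estimator based theorem.

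The building blocks are known. Edge-wise signum coupling comes from \cite{ChenCaoRen}, and leakage in the filter from \cite{Freeman,George}. Letting each agent follow its own filter is the scheme of \cite[Sec.~III-B]{RR} and \cite{Ghapani}. The local controller is that of Slotine and Li \cite{SlotineLi}, and using a lag to avoid differentiation is the idea of dynamic surface control \cite{Swaroop}. Our second filter is an edge-wise funnel coupling in the sense of Lee et al.\ \cite{Lee}; see also \cite{Stamouli}. We add the counterexamples and the position-only combination with its proof. The only results used without proof are the existence and continuation theorems for differential equations.

\section{Notations and Preliminaries}

We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for the Euclidean, sum and maximum norms. The functions $\sgn$ and $\tan$ act on each component. The agents are the nodes $1,\dots,N$ of an undirected graph $G$, with $a_{ij}=1$ if $i$ and $j$ are neighbors and $a_{ij}=0$ otherwise. The sum $\sum_E$ runs once over each edge $\{i,j\}$.

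Solutions are taken in the sense of Filippov, and relations involving derivatives hold almost everywhere. If the right-hand side is measurable and locally bounded, a solution exists from every initial state, and a solution that is bounded on a finite interval $[0,T)$ extends beyond $T$ \cite[\S7]{Filippov}. Our equations are affine in the terms $\sgn(x_i-x_j)$. A solution therefore satisfies them with these terms replaced by vectors $\sigma_{ij}=-\sigma_{ji}$ such that
\begin{equation}\label{sigma}
\norm{\sigma_{ij}}_\infty\le1,\qquad (x_i-x_j)^\top\sigma_{ij}=\norm{x_i-x_j}_1 .
\end{equation}

\begin{lemma}\label{lem:graph}
If $G$ is connected and $\delta_1,\dots,\delta_N\in\re^d$ have sum zero, then $\sum_i\norm{\delta_i}_1\le\frac N2 S$, where $S=\sum_E\norm{\delta_i-\delta_j}_1$.
\end{lemma}
\begin{IEEEproof}
It suffices to take $d=1$. A path joins the largest $\delta_i$ to the smallest, so all $\delta_i$ lie within $S/2$ of some number $m$. Then $\sum_i\delta_i^2\le\sum_i(\delta_i-m)^2\le NS^2/4$. Apply the Cauchy-Schwarz inequality.
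\end{IEEEproof}

\begin{lemma}\label{lem:decay}
Let $h:[0,\infty)\to\re^n$ be locally absolutely continuous. Suppose that for each $\epsilon>0$ there are $T,c>0$ such that $h^\top\dot h\le-c$ for almost all $t\ge T$ with $\norm{h(t)}\ge\epsilon$. Then $h\to0$.
\end{lemma}
\begin{IEEEproof}
After time $T$, $\norm h^2$ decreases at rate at least $2c$ outside the ball of radius $\epsilon$. Hence $h$ reaches this ball and cannot leave it.
\end{IEEEproof}

\section{Problem Statement}

The setting is that of \cite{RR}. Agent $i$ has position $x_i\in\re^d$ and control $u_i\in\re^d$, and obeys one of
\begin{gather}
\dot x_i=u_i,\label{single}\\
\ddot x_i=u_i,\label{double}\\
M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=u_i.\label{EL}
\end{gather}
Of the properties of \eqref{EL} assumed in \cite{RR}, we need the following.
\begin{itemize}
\item[(P1)] $M_i$ is symmetric and $M_i\ge k_MI$ for a constant $k_M>0$.
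\item[(P2)] The matrix $\dot M_i-2C_i$ is skew symmetric.
\item[(P3)] $M_i\chi+C_i\psi+g_i=Y_i(x_i,\dot x_i,\chi,\psi)\theta_i$ for all $\chi,\psi\in\re^d$, with $Y_i$ known and $\theta_i$ constant and unknown.
\end{itemize}
As usual, $M_i$ is continuously differentiable, $C_i,g_i,Y_i$ are continuous, and $Y_i$, like the left side of (P3), is affine in $\chi$.

Agent $i$ knows its reference input $r_i(t)$, the velocity $v_i^r=\dot r_i$ and the acceleration $a_i^r=\dot v_i^r$. The acceleration is bounded on bounded time intervals, but no uniform bound is imposed on it.

\begin{assumption}\label{as:graph}
Any two nodes of $G$ are joined by a path.
\end{assumption}
\begin{assumption}\label{as:ref}
There are constants $\bar r,\bar v$ with $\norm{r_i(t)}<\bar r$ and $\norm{v_i^r(t)}<\bar v$ for all $i$ and all $t\ge0$.
\end{assumption}

With $r^*=\frac1N\sum_jr_j$, the goal is
\begin{equation}\label{goal}
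\lim_{t\to\infty}\norm{x_i(t)-r^*(t)}=0,\qquad i=1,\dots,N.
\end{equation}

In both algorithms, agent $i$ generates a signal $p_i$ whose first two derivatives it can compute, and follows it. Fix any $\alpha,\mu>0$, and put
\[
\tilde x_i=x_i-p_i,\qquad \nu_i=\dot p_i-\mu\tilde x_i,\qquad s_i=\dot x_i-\nu_i .
\]
The controller is
\begin{equation}\label{control}
u_i=\begin{cases}
\nu_i&\text{for \eqref{single}},\\
\dot\nu_i-\alpha s_i&\text{for \eqref{double}},\\
Y_i\hat\theta_i-\alpha s_i&\text{for \eqref{EL}},
\end{cases}
\end{equation}
where in the last case $Y_i=Y_i(x_i,\dot x_i,\dot\nu_i,\nu_i)$ and $\dot{\hat\theta}_i=-Y_i^\top s_i$.

\begin{lemma}\label{lem:track}
Consider a solution under \eqref{control} on $[0,T)$, $T\le\infty$, with $\dot p_i$ locally absolutely continuous. Then $\tilde x_i$, $s_i$ and $\hat\theta_i$ are bounded. If $T=\infty$, then $\tilde x_i\to0$.
\end{lemma}
\begin{IEEEproof}
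For \eqref{single} we have $s_i=0$, and for \eqref{double} we have $\dot s_i=-\alpha s_i$. For \eqref{EL}, put $\tilde\theta_i=\hat\theta_i-\theta_i$. Then (P3) gives $M_i\dot s_i+C_is_i=Y_i\tilde\theta_i-\alpha s_i$, and (P2) gives
\[
\tfrac{d}{dt}\big(s_i^\top M_is_i+\norm{\tilde\theta_i}^2\big)=-2\alpha\norm{s_i}^2 .
\]
So $\hat\theta_i$ is bounded and, using (P1), $s_i$ is bounded and square integrable in all three cases. Since $\dot{\tilde x}_i=-\mu\tilde x_i+s_i$, variation of constants and Cauchy-Schwarz give, for $\tau\le t<T$,
\[
\norm{\tilde x_i(t)}\le e^{-\mu(t-\tau)}\norm{\tilde x_i(\tau)}
+\Big(\frac1{2\mu}\int_\tau^T\norm{s_i}^2\Big)^{1/2}.
\]
Taking $\tau=0$ proves boundedness. If $T=\infty$, let $t\to\infty$ and then $\tau\to\infty$.
\end{IEEEproof}

\subsection{Average Tracking Using Neighbors' Positions}

Here, as in the first algorithm of \cite{RR}, an agent knows its own state, its own reference input and its positions relative to its neighbors. It runs the filter
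\begin{align}
\dot z_i&=-z_i-\beta(t)\sum_{j}a_{ij}\sgn(x_i-x_j),\label{z}\\
\dot y_i&=(1+t)(z_i-y_i),\qquad p_i=r_i+y_i.\label{y}
\end{align}
The derivatives $\dot p_i=v_i^r+\dot y_i$ and
\[
\ddot p_i=a_i^r+(z_i-y_i)+(1+t)(\dot z_i-\dot y_i)
\]
are read off from \eqref{z}-\eqref{y}. Hence \eqref{control} requires neither communication nor relative velocities. The gain $\beta$ is any positive, continuous, nondecreasing function with
\begin{equation}\label{gain}
\lim_{t\to\infty}\frac{\beta(t)}t=0,\qquad
\lim_{t\to\infty}\beta(t)>\beta_0:=\frac N2(\bar r+\bar v).
\end{equation}
One may take a constant $\beta>\beta_0$. One may also take $\beta=\sqrt{1+t}$, which requires no knowledge of $N$, $\bar r$ or $\bar v$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph} and \ref{as:ref} hold, and let any team of agents \eqref{single}-\eqref{EL} use \eqref{control}-\eqref{gain}. Then every solution, from every initial state, extends to $[0,\infty)$ and satisfies \eqref{goal}.
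\end{theorem}
\begin{IEEEproof}
Put $w_i=r_i+z_i$ and $\bar w=\frac1N\sum_jw_j$, and split the tracking error as
\begin{equation}\label{split}
x_i-r^*=\underbrace{(x_i-w_i)}_{e_i}+\underbrace{(w_i-\bar w)}_{\delta_i}+\frac1N\sum_jz_j .
\end{equation}
We show that each of the three terms tends to zero.

\textbf{Local error}: Since $\beta$ is nondecreasing, \eqref{z} gives $\norm{z_i(t)}_\infty\le\norm{z_i(0)}_\infty+N\beta(t)$. Thus $z_i,y_i,p_i,\dot p_i$ are bounded on bounded intervals. By Lemma \ref{lem:track} so is the whole state. The solution therefore extends to $[0,\infty)$, and $\tilde x_i\to0$. Moreover $\dot z_i=O(\beta)=o(t)$, and $h=y_i-z_i$ satisfies
\[
h^\top\dot h\le-(1+t)\norm h\Big(\norm h-\frac{\norm{\dot z_i}}{1+t}\Big).
\]
Lemma \ref{lem:decay} gives $h\to0$, so $e_i=\tilde x_i+h\to0$.

\textbf{Disagreement}: By \eqref{z},
\[
\dot w_i=-w_i+(r_i+v_i^r)-\beta\sum_ja_{ij}\sigma_{ij}.
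\]
Let $\delta$ be the stack of the $\delta_i$. As $\sum_i\delta_i=0$ and $\sigma_{ij}=-\sigma_{ji}$,
\[
\delta^\top\dot\delta=-\norm\delta^2+\sum_i\delta_i^\top(r_i+v_i^r)-\beta\sum_E(\delta_i-\delta_j)^\top\sigma_{ij}.
\]
By Lemma \ref{lem:graph}, the middle term is at most $\beta_0S$, where $S=\sum_E\norm{\delta_i-\delta_j}_1\ge\frac2N\norm\delta$. Since $x_i-x_j=(\delta_i-\delta_j)+(e_i-e_j)$, \eqref{sigma} gives
\begin{align*}
(\delta_i-\delta_j)^\top\sigma_{ij}&\ge\norm{x_i-x_j}_1-\norm{e_i-e_j}_1\\
&\ge\norm{\delta_i-\delta_j}_1-2\norm{e_i-e_j}_1 .
\end{align*}
Put $\varepsilon=2\sum_E\norm{e_i-e_j}_1$, which tends to zero. By \eqref{gain} there is $c>0$ such that $\beta-\beta_0\ge c\beta$ for large $t$. For such $t$,
\[
\delta^\top\dot\delta\le-(\beta-\beta_0)S+\beta\varepsilon
\le-\beta\Big(\frac{2c}N\norm\delta-\varepsilon\Big).
\]
Since $\beta\ge\beta(0)>0$, Lemma \ref{lem:decay} gives $\delta\to0$.

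\textbf{Average}: When \eqref{z} is summed over $i$, the signum terms cancel in pairs. Hence $\sum_jz_j(t)=e^{-t}\sum_jz_j(0)\to0$.
\end{IEEEproof}

\begin{remark}
The filter stays close to the laws of \cite{RR}, recalled in \eqref{old1}-\eqref{old2} below. With $z_i=x_i-r_i$, equation \eqref{z} is the closed loop of \eqref{old1}, with a common gain and the signum moved inside the sum. If the factor $1+t$ in \eqref{y} is frozen at $1$, then $\ddot y_i+2\dot y_i+y_i=-\beta\sum_ja_{ij}\sigma_{ij}$. With $y_i=x_i-r_i$, this is the closed loop of \eqref{old2} after the same changes, without the linear coupling term. So the original double integrator responds with a fixed lag, and \eqref{y} makes that lag vanish.
\end{remark}

\begin{remark}
For $N=2$, a constant gain in \eqref{gain} has the threshold $\bar r+\bar v$ of \cite{RR}. For larger teams a constant gain in \eqref{z} must grow with $N$. Take a path with $N$ even, and constant scalar inputs $b>0$ on its first half and $-b$ on its second. The sum $Z$ of the $z_i$ over the first half obeys $|\dot Z+Z|\le\beta$. Since $e_i\to0$ for any constant $\beta>0$, the goal forces $Z\to-Nb/2$, so $\beta\ge Nb/2$.
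\end{remark}

\begin{remark}
The clocks need not be synchronized. Suppose that agent $i$ replaces $1+t$ by $c_i+t$, with $c_i>0$. For constant $\beta$ the proof is unchanged. For $\beta=\sqrt{1+t}$, equation \eqref{z} acquires an extra term tending to zero, because $\sqrt{c_i+t}-\sqrt{1+t}\to0$. This adds $o(1)\norm\delta$ to $\delta^\top\dot\delta$ and $o(1)$ to $\sum_j\dot z_j$, and all three terms of \eqref{split} still tend to zero.
\end{remark}

\subsection{Estimator Based Average Tracking}

Now let neighbors exchange $p_i$ and $\dot p_i$, as in the second algorithm of \cite{RR}, and let them share the time $t$. The filter is
\begin{equation}\label{funnel}
\dot p_i=v_i^r-(p_i-r_i)-\sum_ja_{ij}\tan\big(t(p_i-p_j)\big).
\end{equation}
It is considered on the open set $\Omega$ of pairs $(t,p)$ for which $|t|\,\norm{p_i-p_j}_\infty<\pi/2$ on every edge. This set contains every initial point $(0,p)$. Differentiating \eqref{funnel} expresses $\ddot p_i$ in terms of local and exchanged variables, so \eqref{control} can be implemented.

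\begin{theorem}\label{thm:est}
Let Assumption \ref{as:graph} hold, and let any team of agents \eqref{single}-\eqref{EL} use \eqref{control} and \eqref{funnel}. Then every solution, from every initial state, extends to $[0,\infty)$ and satisfies \eqref{goal}. Assumption \ref{as:ref} is not required.
\end{theorem}
\begin{IEEEproof}
\textbf{Filter}: Equation \eqref{funnel} does not involve the positions, and its components decouple, so take $d=1$. Let $[0,T)$ be the maximal interval of its solution in $\Omega$. The tangent is odd, so $\sum_i(p_i-r_i)$ is a constant multiple of $e^{-t}$. Neighboring values of $p$ differ by less than $\pi/(2t)$. Hence, for a constant $C$,
\begin{equation}\label{rate}
|p_i-r^*|\le\frac{(N-1)\pi}{2t}+Ce^{-t},\qquad 0<t<T .
\end{equation}

Suppose that $T<\infty$. By \eqref{rate}, $p$ is bounded on $[T/2,T)$. Put $\xi=tp$ and $U(\xi)=-\sum_E\log\cos(\xi_i-\xi_j)$. In stacked form, \eqref{funnel} reads $\dot\xi=b-t\nabla U$, where $b=p+t(v^r+r-p)$ is bounded on $[T/2,T)$. Therefore
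\[
\dot U=b^\top\nabla U-t\norm{\nabla U}^2\le\frac{\norm b^2}{4t},
\]
and $U$ is bounded on $[T/2,T)$. Each edge contributes a nonnegative term to $U$, so each $|\xi_i-\xi_j|$ on an edge stays away from $\pi/2$. Thus $(t,p)$ remains in a compact subset of $\Omega$, contrary to maximality. So $T=\infty$, and \eqref{rate} gives $p_i-r^*\to0$.

\textbf{Controller}: By Lemma \ref{lem:track}, the states of the agents are bounded on bounded intervals. They therefore exist for all time, and the same lemma gives $x_i-p_i\to0$.
\end{IEEEproof}

\begin{remark}
That the filter stays in $\Omega$ is essentially a special case of \cite[Theorem 1]{Lee}. The direct argument above uses a barrier potential on the edges, as in connectivity maintenance \cite{Ji}.
\end{remark}

\begin{remark}
In \cite[Remarks 3.6 and 3.8]{RR}, Assumption \ref{as:ref} is described as unavoidable for Euler-Lagrange agents, because it keeps $Y_i$ bounded. That bound serves to prove $s_i\to0$. The goal \eqref{goal} concerns positions only, and for it square integrability of $s_i$ is enough.
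\end{remark}

\section{Counterexamples and Discussion}\label{sec:counter}

We now show that the laws of \cite{RR} had to be changed. Put $\Delta_i=\sum_ja_{ij}(x_i-x_j)$. The first algorithm there, equations (8)-(10), gives single and double integrators the respective controls
\begin{align}
u_i={}&-\beta_i\sgn\Delta_i-(x_i-r_i)+v_i^r,\label{old1}\\
u_i={}&-\beta_i\sgn\Delta_i-\Delta_i-(x_i-r_i)\notag\\
&-2(\dot x_i-v_i^r)+a_i^r .\label{old2}
\end{align}
In the second algorithm, equations (27)-(30), a double integrator uses
\begin{equation}\label{old3}
\begin{aligned}
\ddot p_i={}&-\beta_i\sgn\Big[\sum_ja_{ij}(p_i+\dot p_i-p_j-\dot p_j)\Big]\\
&-\kappa(p_i-r_i)-\kappa(\dot p_i-v_i^r)+a_i^r,\\
u_i={}&\ddot p_i-\eta_i\big[\sgn(\tilde x_i+\dot{\tilde x}_i)+\tilde x_i+\dot{\tilde x}_i\big],
\end{aligned}
\end{equation}
where now $\beta_i=\eta_i\norm{r_i}_1+\eta_i\norm{v_i^r}_1+\norm{a_i^r}_1+\gamma$. Under Assumptions \ref{as:graph} and \ref{as:ref}, Theorem 3.3 of \cite{RR} claims \eqref{goal} for the first algorithm when $\min_i\beta_i>\bar r+\bar v$. Theorem 3.5 claims it for the second when $\eta_i>\kappa>1$ and $\gamma>0$.

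The next result looks at one double integrator and uses only $|\sgn|\le1$. It is therefore independent of the value given to $\sgn0$, and of the dynamics and laws of the other agents. We take $d=1$. For $d>1$, pad the inputs with zeros and argue in the first component.

\begin{proposition}\label{prop:false}
Let $N\ge2$, let agent $k$ be a double integrator, and let $0<2c<\min(\bar r,\bar v)$. Put $r_k\equiv0$ and $r_j=\rho$ for $j\ne k$. Each of the following choices of $\rho$ satisfies Assumption \ref{as:ref}.
\begin{itemize}
\item[(a)] Let $\rho=c\sqrt{\sin^2t+e^{-2t}}$. Then no motion with $u_k$ bounded for large $t$ satisfies \eqref{goal}. No solution of either algorithm of \cite{RR} satisfies \eqref{goal}, whatever the positive gains.
\item[(b)] Fix the gains of either algorithm, and let $\rho=(c/\omega)\sin\omega t$ with $\omega\ge1$ large enough. Then no solution satisfies \eqref{goal}.
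\end{itemize}
\end{proposition}
\begin{IEEEproof}
In both cases $\rho$ is smooth and $|\rho|,|\dot\rho|\le2c$. Suppose that \eqref{goal} holds and that $|\ddot x_k|\le B$ for large $t$. For fixed $h>0$ and large $t$ we then have $|x_k(t+h)-2x_k(t)+x_k(t-h)|\le Bh^2$. Since $r^*=\frac{N-1}N\rho$ and $\frac{N-1}N\ge\frac12$,
\begin{equation}\label{second}
\limsup_{t\to\infty}|\rho(t+h)-2\rho(t)+\rho(t-h)|\le2Bh^2 .
\end{equation}
In case (a), the times $t=n\pi$ give $2c|\sin h|\le2Bh^2$, which fails for small $h$. In case (b), take $h=\pi/\omega$ and let $t$ run through the maxima of $\rho$. This gives $4c/\omega\le2B\pi^2/\omega^2$, which fails for $\omega>B\pi^2/(2c)$.

It remains to show that under either algorithm, \eqref{goal} implies such a bound, with $B$ depending only on the gains. Let $a,b,m>0$. If $|\ddot y+a\dot y+by|\le m$ for large $t$, then variation of constants gives $|\ddot y|\le K(a,b)\,m$ for large $t$, where $K(a,b)$ depends only on $a$ and $b$. Under \eqref{old2}, the goal implies $\Delta_k\to0$, so for large $t$
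\[
|\ddot x_k+2\dot x_k+x_k|\le\beta_k+1 ,
\]
and we may take $B=K(2,1)(\beta_k+1)$. Under \eqref{old3} we have $\beta_k=\gamma$, so
\[
|\ddot p_k+\kappa\dot p_k+\kappa p_k|\le\gamma,\qquad
|\ddot{\tilde x}_k+\eta_k\dot{\tilde x}_k+\eta_k\tilde x_k|\le\eta_k ,
\]
and we may take $B=K(\kappa,\kappa)\gamma+K(\eta_k,\eta_k)\eta_k$.
\end{IEEEproof}

For a concrete instance, connect one agent of each type, with agent $2$ the double integrator. Take $r_2=0$, $r_1=r_3=0.01\sin100t$, $\bar r=\bar v=2$ and $\beta_i=5$. All hypotheses of \cite[Theorem 3.3]{RR} hold. The operator $\ddot y+2\dot y+y$ has impulse response $te^{-t}$, and
\[
1+\int_0^\infty|(te^{-t})''|\,dt=2+2e^{-2}<3 .
\]
So $K(2,1)=3$ and $B=18$ are admissible. With $h=\pi/100$, \eqref{second} would give $0.04\le36\pi^2/10^4$, which is false.

\begin{remark}
Small, slow inputs do not rescue the first algorithm. Let $N=2$, let agent $1$ use \eqref{old1} and agent $2$ use \eqref{old2}, with any positive gains. Let $r_1=-r_2$ be any nonconstant sinusoid, so that $r^*=0$. Put $\lambda=\beta_2/\beta_1$ and
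\[
\zeta=\lambda(x_1-r_1)+(x_2-r_2)+(\dot x_2-v_2^r).
\]
The two signum terms are opposite, so every Filippov solution satisfies $\dot\zeta+\zeta=x_1-x_2$. If $x_1,x_2\to0$, then $\zeta\to0$, and hence $\dot x_2=(\lambda-1)r_1-\dot r_1+o(1)$. The main term is a nonzero sinusoid. Integrating it between consecutive zeros contradicts $x_2\to0$.
\end{remark}

\begin{remark}
Two steps of \cite{RR} fail. After its equations (25) and (33), input-to-state stability is applied to a sum of signum terms, which need not tend to zero when their arguments do. In addition, its Lyapunov function (14) contains a signum term, so it is discontinuous and the cited LaSalle-Yoshizawa theorem does not apply to it.
\end{remark}

The corrected laws have a cost. Their gains grow without bound and would amplify measurement noise, and we make no claim that the controls stay bounded. By Proposition \ref{prop:false}(a), once a double integrator is present, no algorithm can guarantee both \eqref{goal} and bounded controls under Assumption \ref{as:ref}.

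\section{Conclusions}

The two convergence theorems of \cite{RR} do not hold for the control laws stated there. Their conclusion does hold, for the same agents, graphs and reference inputs, after the laws are corrected. With relative positions as the only interaction, the tracking error splits into a local error, a disagreement and an exponentially decaying average, and each is handled in a few lines. With communication and a common clock, the bounds on the reference inputs can be dropped for all three kinds of agents.

\end{document}
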